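\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cov}{cov}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\trans}{^\top}
\newcommand{\um}{\underline{m}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\tSig}{\widetilde{\boldsymbol{\Sigma}}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\cI}{\mathcal{I}}
\def\A{\mathbf{A}}\def\B{\mathbf{B}}\def\bC{\mathbf{C}}\def\bG{\mathbf{G}}
\def\bI{\mathbf{I}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}\def\bP{\mathbf{P}}
\def\R{\mathbf{R}}\def\bS{\mathbf{S}}\def\T{\mathbf{T}}\def\bW{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
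\def\bg{\mathbf{g}}\def\bs{\mathbf{s}}\def\bu{\mathbf{u}}\def\bw{\mathbf{w}}

\title{Spatial-sign covariance matrices for heavy-tailed data:\\ short proofs by traceless quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Wang proved two approximation theorems for the population spatial-sign covariance matrix of an $\alpha$-regularly varying population with a general shape matrix. The first, for $\alpha\geq2$, underlies the Mar\v{c}enko--Pastur equation. The second, for $\alpha>4$, underlies the central limit theorem for linear spectral statistics. We give short proofs of both theorems by testing the error against traceless matrices, so that no individual entry has to be computed. Regular variation is not needed: the domain of attraction of the normal law suffices for the first theorem, and a finite fourth moment for the second. We deduce the two spectral limit theorems under the same conditions.
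\end{abstract}

\noindent\textbf{MSC:} Primary 62H10; secondary 60B20.\\
\textbf{Keywords:} Heavy tails, linear spectral statistics, quadratic forms, self-normalization, spatial signs.

\section{Introduction}
Many procedures of multivariate statistics start from the sample covariance matrix $\bS=n^{-1}\sum_{i=1}^n\X_i\X_i\trans$ of observations $\X_1,\dots,\X_n\in\mR^p$. Its spectrum is well understood in the independent components model
\[
\X_i=\bSig^{1/2}\Z_i,\qquad i=1,\dots,n,
\]
where the entries of the $\Z_i$ are independent copies of a centered variable $Z$, and $p/n\to y\in(0,\infty)$. Suppose that $\E Z^2=1$ and that the empirical spectral distribution (ESD) of $\bSig$ tends to $H$. By \citet{MP} and \citet{Sil}, $\bS$ then has a limiting spectral distribution (LSD) $F^{y,H}$, whose Stieltjes transform solves
\begin{equation}\label{mp}
m=\int\frac{dH(t)}{t(1-y-yzm)-z}.
\end{equation}
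When $\E Z^4<\infty$, the linear spectral statistics (LSS) $\tr f(\bS)$ obey a central limit theorem (CLT); see \citet{BS}, \citet{PZ} and \citet{NY}.

For heavy-tailed data, \citet{Loc} proposed the spatial-sign covariance matrix. Its sample and population versions are
\[
\B=\frac pn\sum_{i=1}^n\frac{\X_i\X_i\trans}{\|\X_i\|^2},\qquad \T=\E\B .
\]
\citet{LZ} obtained the LSD and the CLT for $\B$ in elliptical populations. In the independent components model, \citet{LWYZ} obtained them with $4+\epsilon$ and five moments respectively, and \citet{YZC} treated the cases $\E Z^4=3$ and $\bSig=\bI$. \citet{CW} considered $Z$ regularly varying with index $\alpha$. Their two theorems say that
\begin{equation}\label{two}
\|\T-\bSig\|_F=o(p^{1/2})\quad\text{if }\alpha\geq2,\qquad
\|\T-\tSig\|_F=o(p^{-1/2})\quad\text{if }\alpha>4,
\end{equation}
where $\tSig$ is an explicit correction of $\bSig$ found by \citet{LWYZ}. On this basis they extend the LSD to $\alpha\geq2$ and the CLT to $\alpha>4$. For $\alpha<2$ a different LSD appears \citep{HY}.

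The only proof of \eqref{two} known to us is the original one, which expands each entry of $\bSig^{-1/2}\T\bSig^{-1/2}$. It uses Laplace transform asymptotics for mixed moments of self-normalized variables, an odd-moment bound of \citet{GGM}, estimates for sums indexed by graphs, and moments of quadratic forms up to order eight. This raises two questions.
\begin{itemize}
\item \textbf{Question 1}: Can \eqref{two} be proved without computing any entry?
\item \textbf{Question 2}: Which properties of the tail of $Z$ does it require?
\end{itemize}

We use the identity $\tr\T=p$. It fixes one linear functional of the error, so it is enough to test the error against traceless matrices $\A$. With $q=\Z\trans\bSig\Z/p$, the quantity to estimate is the scalar $\E(\Z\trans\A\Z/q)$, whose numerator is already centered. The first theorem then follows by taking absolute values. The second follows from $1/q=2-q+(q-1)^2/q$ and the Cauchy--Schwarz inequality. The only outside result in these two proofs is Burkholder's inequality. They apply when $Z$ is in the domain of attraction of the normal law and when $\E Z^4<\infty$, respectively.

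We also prove the two spectral consequences. For the CLT, \citet{CW} supply the moment estimates and refer to the strategy of \citet{BS} and the formulas of \citet{LWYZ}. We give a full derivation, by comparing $\B$ with a Gaussian Wishart matrix of covariance $\tSig$.

Several ingredients are borrowed. Expanding the reciprocal of the denominator, and splitting a quadratic form into diagonal and off-diagonal parts, are standard devices that \citet{CW} also use. Proposition~\ref{prop:max} goes back to \citet{OB}. \citet[Lemma 2.5 and Proposition 3.5]{DHY} have estimates close to Proposition~\ref{prop:first}, with symmetry assumed for the off-diagonal part. The comparison in the CLT is Lindeberg's method; for related Gaussian comparisons see \citet{LP} and \citet{Ya14}. We combine it with the Helffer--Sj\"ostrand formula, which \citet{NY} used for LSS.

Section~\ref{sec:pre} states the estimates for quadratic forms, and Section~\ref{sec:main} the main results. Section~\ref{sec:ex} works out an example. The proofs are in the Appendix. The two theorems need only Lemmas~\ref{lem:mart} and~\ref{lem:dual}, Appendix~\ref{app:pre}, and Sections~\ref{app:thm1} and~\ref{app:thm2}.

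\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\circ$ for the Hadamard product. The matrices $\A=(a_{ij})$ and $\A'$ are non-random, symmetric and $p\times p$, and they are real unless stated otherwise. Constants $C$ and all $O(\cdot)$ and $o(\cdot)$ terms are uniform in these matrices.

\subsection{Heavy-tailed populations}
As in \citet{CW}, we always assume $\E Z=0$ and $P(Z=0)=0$. Put $\ell(x)=\E\min(Z^2/x^2,1)$. We use one of two tail conditions.
\begin{itemize}
\item[(c1)] $\E|Z|^{3/2}<\infty$, and $P(|Z|>x)=o(\ell(x))$ as $x\to\infty$.
\item[(c2)] $\E Z^2=1$ and $\tau=\E Z^4<\infty$.
\end{itemize}
Condition (c1) describes the domain of attraction of the normal law, by L\'evy's criterion. Suppose that $Z$ is regularly varying with index $\alpha$, that is, $P(|Z|>tx)/P(|Z|>x)\to t^{-\alpha}$ for all $t>0$. Then its moments of order below $\alpha$ are finite. If $\alpha\geq2$, Fatou's lemma gives
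\[
\liminf_{x\to\infty}\frac{\ell(x)}{P(|Z|>x)}
=\liminf_{x\to\infty}\int_0^1 2t\,\frac{P(|Z|>tx)}{P(|Z|>x)}\,dt
\geq\int_0^1 2t^{1-\alpha}dt=\infty,
\]
so (c1) holds. If $\alpha>4$, then (c2) holds after rescaling $Z$, which does not change $\B$.

\subsection{Self-normalized random variables}
Let $\Z=(Z_1,\dots,Z_p)\trans$ consist of independent copies of $Z$, and let $\Y=\Z/\|\Z\|$. Define $\delta>0$ by $\E e^{-Z^2}=e^{-2\delta}$. Markov's inequality for $e^{-\|\Z\|^2}$ gives
\begin{equation}\label{omega}
P(\Omega^c)\leq e^{-\delta p},\qquad\text{where }\Omega=\{\|\Z\|^2\geq\delta p\}.
\end{equation}
Beyond this, we need only that no coordinate of $\Y$ dominates.

\begin{prop}\label{prop:max}
Under (c1), $\E\max_{i\leq p}Y_i^2\to0$.
\end{prop}

\subsection{Quadratic forms}
Each theorem rests on one estimate.

\begin{prop}\label{prop:first}
Under (c1), if $\tr\A=0$, then $\E|\Y\trans\A\Y|=o(p^{-1/2})\|\A\|_F$.
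\end{prop}

Under (c2), put $Q(\A)=\Z\trans\A\Z-\tr\A$. The variables $Z_i^2-1$ and $Z_iZ_j$, $i<j$, are centered and orthogonal. This gives the familiar formulas
\begin{equation}\label{cov}
\E Q(\A)=0,\qquad \E Q(\A)Q(\A')=2\tr(\A\A')+(\tau-3)\tr(\A\circ\A').
\end{equation}
In particular $\|Q(\A)\|_2\leq C\|\A\|_F$. The second estimate expresses the uniform integrability of $Q(\A)^2/\|\A\|_F^2$.

\begin{prop}\label{prop:second}
Under (c2), for each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and the law of $Z$, such that every bounded random variable $W$ satisfies
\[
\|WQ(\A)\|_2\leq\big(C_\epsilon\|W\|_4+\epsilon\|W\|_\infty\big)\|\A\|_F .
\]
Hence $\|WQ(\A)\|_2=o(1)\|\A\|_F$ whenever $\|W\|_\infty=O(1)$ and $\|W\|_2=o(1)$.
\end{prop}

Here $W$ may depend on $\Z$ in any way.

\section{Main results}\label{sec:main}
The assumptions on the dimensions and on the shape matrix are those of \citet{CW}.
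\begin{itemize}
\item[(a)] $n,p\to\infty$ with $y_n=p/n\to y\in(0,\infty)$.
\item[(b)] $\tr\bSig=p$, and the eigenvalues of $\bSig$ lie in $[1/c,c]$ for a fixed $c>1$.
\end{itemize}
The four results below carry the same numbers as their counterparts in that paper. Write
\[
q=\frac{\Z\trans\bSig\Z}{p},\qquad
\M=p\,\E\frac{\Y\Y\trans}{\Y\trans\bSig\Y}=\E\frac{\Z\Z\trans}{q},
\]
so that $\T=\bSig^{1/2}\M\bSig^{1/2}$ and $\tr(\bSig\M)=p$. For a vector $\bw$, put
\[
\eta_{\bw}(\A)=\bw\trans\A\bw-\frac{\tr(\A\bSig)}p,\qquad
\widehat\A=\bSig^{1/2}\A\bSig^{1/2}-\frac{\tr(\A\bSig)}p\,\bSig .
\]
Then $\tr\widehat\A=0$ and $\|\widehat\A\|_F\leq2c\sqrt p\,\|\A\|$. The spatial sign $\bs=\bSig^{1/2}\Z/\|\bSig^{1/2}\Z\|$ satisfies
\begin{equation}\label{eta}
\eta_{\bs}(\A)=\frac{\Y\trans\widehat\A\Y}{\Y\trans\bSig\Y}=\frac{\Z\trans\widehat\A\Z}{pq}.
\end{equation}

\subsection{Limiting spectral distribution}
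\begin{theorem}\label{thm:1}
Assume (b) and (c1); in particular, $Z$ may be regularly varying with $\alpha\geq2$. Then, as $p\to\infty$,
\[
\frac1p\Big\|p\,\E\frac{\Y\Y\trans}{\Y\trans\bSig\Y}-\bI\Big\|_F^2\to0 .
\]
\end{theorem}

Thus $\T$ and $\bSig$ share their LSD. The estimate behind the theorem also gives the LSD of $\B$.

\begin{prop}\label{prop:lsd}
Assume (a), (b) and (c1), and let the ESD of $\bSig$ converge weakly to $H$. Then, almost surely, the ESD of $\B$ converges weakly to the law $F^{y,H}$ defined by \eqref{mp}.
\end{prop}

\subsection{Central limit theorem}
To center the LSS one needs the next term of $\T$. Let
\[
\tSig=\bSig-\frac2p\bSig^2-\frac{\tau-3}p\bSig^{1/2}\diag(\bSig)\bSig^{1/2}
+\frac{2\tr\bSig^2+(\tau-3)\tr(\bSig\circ\bSig)}{p^2}\,\bSig .
\]
Note that $\tr\tSig=p$ and $\|\tSig-\bSig\|=O(1/p)$.

\begin{theorem}\label{thm:2}
Assume (b) and (c2); in particular, $Z$ may be regularly varying with $\alpha>4$. Then, as $p\to\infty$,
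\[
p\,\|\T-\tSig\|_F^2\to0 .
\]
\end{theorem}

Suppose that the ESD of $\bSig$ tends to $H$, and let $\widetilde H_p$ be the ESD of $\tSig$. With $c_-=\liminf\lambda_{\min}(\bSig)$ and $c_+=\limsup\lambda_{\max}(\bSig)$, set
\[
G_n(f)=\tr f(\B)-p\int f\,dF^{y_n,\widetilde H_p},\qquad
\cI=\big[c_-1_{\{y<1\}}(1-\sqrt y)^2,\ c_+(1+\sqrt y)^2\big].
\]
Let $\um(z)=ym(z)-(1-y)/z$ be the companion Stieltjes transform. The mean and covariance kernels for a real Wishart matrix are
\[
\mu_0(z)=y\int\frac{(t\um'(z))^2\,dH(t)}{\um(z)(1+t\um(z))^3},\qquad
\sigma_0(z_1,z_2)=\frac{2\um'(z_1)\um'(z_2)}{(\um(z_1)-\um(z_2))^2}.
\]
The corrections for $\B$ come from a single bilinear form. With $a_j=\tr(\A\bSig^j)/p$ and $a_j'=\tr(\A'\bSig^j)/p$, define, also for complex symmetric matrices,
\begin{equation}\label{D}
D(\A,\A')=2\Big(\frac{\tr\bSig^2}p\,a_1a_1'-a_1a_2'-a_2a_1'\Big)+\frac{\tau-3}p\tr(\widehat\A\circ\widehat{\A'}).
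\end{equation}
Put $\R(z)=\um(z)(\bI+\um(z)\bSig)^{-1}$ and, for non-real $z_1,z_2$,
\begin{equation}\label{K}
K(z_1,z_2)=\lim_{p\to\infty}y\,D\big(\R(z_1),\R(z_2)\big).
\end{equation}
Only the Hadamard term can fail to converge, and \citet{CW} also presuppose its convergence when they define their kernels. By Lemma~\ref{lem:R} and Montel's theorem, the limit always exists along a subsequence, and $K$ extends analytically to $(\mC\setminus\cI)^2$.

\begin{prop}\label{prop:clt}
Assume (a), (b) and (c2), that the ESD of $\bSig$ converges weakly to $H$, and that the limit \eqref{K} exists. Let $f_1,\dots,f_k$ be real analytic on an open interval containing $\cI$. Then $(G_n(f_1),\dots,G_n(f_k))$ converges weakly to a Gaussian vector $(\xi_1,\dots,\xi_k)$ with
\begin{align*}
\E\xi_j&=-\frac1{2\pi i}\oint_{\mathcal C_1}f_j(z)\Big\{\mu_0(z)+\frac12\frac d{dz}K(z,z)\Big\}dz,\\
\cov(\xi_j,\xi_l)&=-\frac1{4\pi^2}\oint_{\mathcal C_1}\oint_{\mathcal C_2}f_j(z_1)f_l(z_2)
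\Big\{\sigma_0(z_1,z_2)+\frac{\partial^2K(z_1,z_2)}{\partial z_1\partial z_2}\Big\}dz_2\,dz_1 .
\end{align*}
Here $\mathcal C_1$ and $\mathcal C_2$ are disjoint, positively oriented contours around $\cI$ and close to it.
\end{prop}

\citet{CW} write the kernels as $\mu_1+(\tau-3)\mu_2$ and $\sigma_1+(\tau-3)\sigma_2$, following \citet{LWYZ}. The first term of \eqref{D}, together with $\mu_0$ and $\sigma_0$, gives the part that remains when $\tau=3$; compare \citet[Theorem 2.2]{LZ}. The second term gives
\begin{align*}
\mu_2(z)&=y\um(z)\um'(z)\lim\frac1p\tr\big(\bW_1(z)\circ\bW_2(z)\big),\\
\sigma_2(z_1,z_2)&=\frac{\partial^2}{\partial z_1\partial z_2}\Big\{y\um(z_1)\um(z_2)\lim\frac1p\tr\big(\bW_1(z_1)\circ\bW_1(z_2)\big)\Big\},
\end{align*}
where $\bW_j=\widehat\A$ for $\A=(\bI+\um\bSig)^{-j}$. As printed in \citet{CW}, $\bW_j$ is built from $(\bSig+\um\bI)^{-j}$, $\mu_2$ has no prefactor, and the interval involves eigenvalues of $\B$. We take these to be misprints. The formulas above reproduce the example in that paper, as we now check.

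\section{An example}\label{sec:ex}
Let $\bSig$ be diagonal, $f(x)=x^2$ and $\alpha_j=\int t^jdH(t)$. The Wishart kernels contribute the mean $y\alpha_2$ and the variance $4y^2\alpha_2^2+8y(y^2\alpha_2+2y\alpha_3+\alpha_4)$. Since $\R(z)=-z^{-1}\bI-z^{-2}(y\bI+\bSig)+O(z^{-3})$, the kernel $K$ adds $y\lim D(\bI,\bI)=-2y\alpha_2$ to the mean. To the variance it adds
\[
4y\lim D(y\bI+\bSig,y\bI+\bSig)=4y(\tau-1)(\alpha_4-2\alpha_2\alpha_3+\alpha_2^3)-8y(y^2\alpha_2+2y\alpha_3+\alpha_4).
\]
Therefore
\[
\tr\B^2-\tr\tSig^2-\frac{p^2}n\ \to\ N\big(-y\alpha_2,\ 4y^2\alpha_2^2+4y(\tau-1)(\alpha_4-2\alpha_2\alpha_3+\alpha_2^3)\big)
\]
in distribution, in agreement with \citet[Section 4.2]{CW}.

\appendix
\section{Auxiliary lemmas}
\begin{lemma}[\citealt{Bur}; see also \citealt{vBE}]\label{lem:mart}
Let $r>1$ and $b=\min(r,2)$. Martingale differences $d_j$ satisfy $\|\sum_jd_j\|_r^b\leq C_r\sum_j\|d_j\|_r^b$. Consequently,
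\begin{equation}\label{off}
\Big\|\sum_{i\neq j}a_{ij}Z_iZ_j\Big\|_r\leq C_r'\|Z\|_r^2\Big(\sum_{i\neq j}|a_{ij}|^b\Big)^{1/b}.
\end{equation}
\end{lemma}
\begin{proof}
Burkholder's inequality bounds $\|\sum_jd_j\|_r$ by a constant times $\|(\sum_jd_j^2)^{1/2}\|_r$. The first claim follows from the subadditivity of $x^{r/2}$ if $r\leq2$, and from Minkowski's inequality if $r\geq2$. For \eqref{off}, apply it to $d_j=2Z_j\sum_{i<j}a_{ij}Z_i$, and then to each inner sum.
\end{proof}

\begin{lemma}\label{lem:dual}
Assume (b), and let $\N$ be symmetric with $\tr(\bSig\N)=0$. If $|\tr(\A\N)|\leq\epsilon\|\A\|_F$ for every traceless $\A$, then $\|\N\|_F\leq(1+c)\epsilon$.
\end{lemma}
\begin{proof}
The matrix $\A=\N-p^{-1}(\tr\N)\bSig$ is traceless, and $\tr(\A\N)=\|\N\|_F^2$. Since $|\tr\N|\leq\sqrt p\,\|\N\|_F$ and $\|\bSig\|_F\leq c\sqrt p$, we have $\|\A\|_F\leq(1+c)\|\N\|_F$.
\end{proof}

The remaining lemmas are used only for Propositions~\ref{prop:lsd} and~\ref{prop:clt}. In them we assume (a), (b), and that the ESD of $\bSig$ tends to $H$.

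\begin{lemma}[\citealt{Ya14}; see {\citealt[Theorem 2.1]{Ya21}}]\label{lem:yaskov}
Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d.\ vectors in $\mR^p$. Suppose that $(\mathbf x_1\trans\A\mathbf x_1-\tr(\A\bSig))/p\to0$ in probability for every sequence of matrices $\A$ with $\|\A\|\leq1$. Then the ESD of $n^{-1}\sum_i\mathbf x_i\mathbf x_i\trans$ converges weakly to $F^{y,H}$ almost surely.
\end{lemma}

This variant of the theorem of \citet{BZ} does not require $\bSig$ to equal $\E\mathbf x_1\mathbf x_1\trans$.

\begin{lemma}\label{lem:classical}
Assume (c2). Let $\B_0=y_n\sum_{i=1}^n\bg_i\bg_i\trans$, with $\bg_i$ independent and $N(0,\tSig/p)$.
\begin{itemize}
\item[(i)] \citep{YBK,BY} With probability tending to one, the eigenvalues of $\bS$ and of $\B_0$ lie in any given neighborhood of $\cI$.
\item[(ii)] \citep{RM} Let $z\notin\mR$ and $\bG_*(z)=-z^{-1}(\bI+\um(z)\bSig)^{-1}$. For any non-random unit vectors $\bu\in\mR^p$, $\bu\trans\{(\B_0-z)^{-1}-\bG_*(z)\}\bu\to0$ in probability.
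\item[(iii)] \citep[Theorem 1.1]{BS} The conclusion of Proposition~\ref{prop:clt} holds with $\B_0$ in place of $\B$ and $0$ in place of $K$.
\end{itemize}
\end{lemma}

In (i) and (ii) we have used $\|\tSig-\bSig\|\to0$ to express the limits through $\bSig$.

\begin{lemma}\label{lem:R}
On each compact subset of $\mC\setminus\cI$, the function $\R(z)$ is analytic and bounded in norm, uniformly for large $p$.
\end{lemma}
\begin{proof}
The function $z\um(z)$ is analytic off $\cI$, so it suffices to show that $z+tz\um(z)\neq0$ for $z\notin\cI$ and $t\in[c_-,c_+]$. For non-real $z$, $\Im(z\um)$ has the sign of $\Im z$. For $z<0$ we have $\um>0$. For the remaining case, rewrite \eqref{mp} as $z=-1/\um+y\int x(1+x\um)^{-1}dH(x)$. Taking imaginary parts gives $y\int|x\um/(1+x\um)|^2dH(x)\leq1$. By the Cauchy--Schwarz inequality, $|1+z\um|\leq\sqrt y$ off $\mR$, and hence off $\cI$ by continuity. A zero $z\geq0$ would thus satisfy $|1-z/t|\leq\sqrt y$, which forces $z\in\cI$.
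\end{proof}

\section{Proofs of the preliminary propositions}\label{app:pre}
\subsection{Proof of Proposition~\ref{prop:max}}
The function $\ell$ is continuous and positive, and decreases from $1$ to $0$. Fix $L>0$, and for $p>L$ choose $x_p$ with $p\ell(x_p)=L$. Then $x_p\to\infty$, and by (c1),
\[
P\big(\max_i|Z_i|>x_p\big)\leq pP(|Z|>x_p)\to0 .
\]
The sum $\sum_i\min(Z_i^2/x_p^2,1)$ has mean $L$ and variance at most $L$. Chebyshev's inequality therefore gives $P(\|\Z\|^2<Lx_p^2/2)\leq4/L$. Outside these two events, $\max_iY_i^2\leq2/L$. Thus $\limsup\E\max_iY_i^2\leq6/L$, and $L$ is arbitrary. \qed

\subsection{Proof of Proposition~\ref{prop:first}}
Let $\|\A\|_F=1$. Since $\sum_ia_{ii}=0$ and the $Y_i$ are exchangeable,
\[
\E\Big(\sum_ia_{ii}Y_i^2\Big)^2=(\E Y_1^4-\E Y_1^2Y_2^2)\sum_ia_{ii}^2
\leq\frac1p\E\sum_iY_i^4\leq\frac1p\E\max_iY_i^2=o(p^{-1}).
\]
The off-diagonal part is at most $1$ in absolute value, and H\"older's inequality gives $(\sum|a_{ij}|^{3/2})^{2/3}\leq p^{1/3}$. By \eqref{omega}, and \eqref{off} with $r=3/2$,
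\[
\E\Big|\sum_{i\neq j}a_{ij}Y_iY_j\Big|\leq\frac1{\delta p}\E\Big|\sum_{i\neq j}a_{ij}Z_iZ_j\Big|+e^{-\delta p}=O(p^{-2/3}).
\]
Both parts are $o(p^{-1/2})$ in $L^1$. \qed

\subsection{Proof of Proposition~\ref{prop:second}}
By truncating and centering, write $Z_i^2-1=U_i+V_i$, where $U_i$ and $V_i$ are centered functions of $Z_i$, $U_i$ is bounded, and $\|V_i\|_2\leq\epsilon$. Then
\[
Q(\A)=\Big(\sum_ia_{ii}U_i+\sum_{i\neq j}a_{ij}Z_iZ_j\Big)+\sum_ia_{ii}V_i .
\]
By Lemma~\ref{lem:mart} with $r=4$, the bracket has $L^4$ norm at most $C_\epsilon\|\A\|_F$. The last sum has $L^2$ norm at most $\epsilon\|\A\|_F$. H\"older's inequality gives the stated bound. The last assertion follows from $\|W\|_4^2\leq\|W\|_\infty\|W\|_2$, letting $p\to\infty$ and then $\epsilon\to0$. \qed

\section{Proofs for the LSD}
\subsection{Proof of Theorem~\ref{thm:1}}\label{app:thm1}
The matrix $\N=\M-\bI$ satisfies $\tr(\bSig\N)=0$. For traceless $\A$, Proposition~\ref{prop:first} gives
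\[
|\tr(\A\N)|=p\,\Big|\E\frac{\Y\trans\A\Y}{\Y\trans\bSig\Y}\Big|\leq cp\,\E|\Y\trans\A\Y|=o(p^{1/2})\|\A\|_F .
\]
By Lemma~\ref{lem:dual}, $\|\N\|_F=o(p^{1/2})$. \qed

\subsection{Proof of Proposition~\ref{prop:lsd}}
If $\|\A\|\leq1$, then \eqref{eta} and Proposition~\ref{prop:first} give $\E|\eta_{\bs}(\A)|\leq c\,\E|\Y\trans\widehat\A\Y|=o(1)$. Apply Lemma~\ref{lem:yaskov} to $\mathbf x_i=\sqrt p\,\X_i/\|\X_i\|$. \qed

\section{Proofs for the CLT}
\subsection{Proof of Theorem~\ref{thm:2}}\label{app:thm2}
Put $\widetilde\M=\bSig^{-1/2}\tSig\bSig^{-1/2}$ and $\N=\M-\widetilde\M$. Since $\tr\tSig=p$, we have $\tr(\bSig\N)=0$. Let $\tr\A=0$ and $\|\A\|_F=1$. Then $\tr(\A\M)=\E[Q(\A)/q]$. Since $q=1+Q(\bSig)/p$, formula \eqref{cov} gives
\[
\tr(\A\widetilde\M)=-\frac{2\tr(\A\bSig)+(\tau-3)\tr(\A\circ\bSig)}p=\E\big[Q(\A)(2-q)\big].
\]
Subtracting, and setting $W=(1-1/q)1_\Omega$, we obtain
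\[
\tr(\A\N)=\E\frac{Q(\A)(q-1)^2}q=\frac1p\E\big[Q(\A)\,WQ(\bSig)\big]+O(pe^{-\delta p}).
\]
The error term comes from $\Omega^c$, where $q\leq c\delta$ and $|Q(\A)|/q\leq cp$.

On $\Omega$ we have $q\geq\delta/c$. Hence $W$ is uniformly bounded, and $\|W\|_2\leq(c/\delta)\|q-1\|_2=O(p^{-1/2})$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:second},
\[
\frac1p\big|\E[Q(\A)\,WQ(\bSig)]\big|\leq\frac Cp\|WQ(\bSig)\|_2=\frac{o(1)\|\bSig\|_F}p=o(p^{-1/2}).
\]
Lemma~\ref{lem:dual} now gives $\|\T-\tSig\|_F\leq c\|\N\|_F=o(p^{-1/2})$. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}
Let $\bs_i=\X_i/\|\X_i\|$. Let $\bg,\bg_1,\dots,\bg_n$ be independent $N(0,\tSig/p)$ vectors, independent of the data. We pass from $\B_0$ to $\B_n=\B$ through the matrices
\[
\B_j=y_n\sum_{i\leq j}\bs_i\bs_i\trans+y_n\sum_{i>j}\bg_i\bg_i\trans .
\]
Let $\bC_j$ be $\B_j$ without its $j$th term. For $v=\Im z\neq0$, put
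\[
\bG_j(z)=(\bC_j-z)^{-1},\qquad \beta_j(z)=\frac{y_n}{1+y_n\tr(\bG_j(z)\bSig)/p}.
\]
For $\lambda\geq0$ we have $v\,\Im\{z/(\lambda-z)\}\geq0$. Hence, for every positive semidefinite $\bP$,
\begin{equation}\label{den}
|1+y_n\tr(\bG_j\bP)|\geq|v|/|z|,\qquad\text{and also}\qquad\|v\bG_j\|\leq1 .
\end{equation}
All estimates below are uniform in $j$.

\medskip\noindent\textbf{Step 1: moments of one observation.}
We claim that, for $\|\A\|,\|\A'\|\leq1$ and $\bw\in\{\bs,\bg\}$,
\begin{gather}
\E\eta_{\bs}(\A)-\E\eta_{\bg}(\A)=o(p^{-1}),\label{m1}\\
\E\eta_{\bs}(\A)\eta_{\bs}(\A')-\E\eta_{\bg}(\A)\eta_{\bg}(\A')=p^{-1}D(\A,\A')+o(p^{-1}),\label{m2}\\
\E|\eta_{\bw}(\A)|^3=o(p^{-1}).\label{m3}
\end{gather}
The left side of \eqref{m1} equals $\tr(\A(\T-\tSig))/p$, so \eqref{m1} follows from Theorem~\ref{thm:2}.

Write $\eta=\eta_{\bs}(\A)$. Then $|\eta|\leq2$, and \eqref{eta} reads $p\eta=Q(\widehat\A)-\eta Q(\bSig)$. Thus $\|\eta\|_2=O(p^{-1/2})$. Proposition~\ref{prop:second} with $W=\eta$ gives
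\[
\|p\eta-Q(\widehat\A)\|_2=o(p^{1/2}),\qquad
p\|\eta^2\|_2\leq\|\eta Q(\widehat\A)\|_2+2\|\eta Q(\bSig)\|_2=o(p^{1/2}).
\]
Hence $\E|\eta|^3\leq\|\eta\|_2\|\eta^2\|_2=o(p^{-1})$ and, by \eqref{cov},
\[
p^2\,\E\eta_{\bs}(\A)\eta_{\bs}(\A')=2\tr(\widehat\A\widehat{\A'})+(\tau-3)\tr(\widehat\A\circ\widehat{\A'})+o(p).
\]
For the Gaussian vector, $\|\tSig-\bSig\|=O(1/p)$, \eqref{cov} and Lemma~\ref{lem:mart} give
\[
p^2\,\E\eta_{\bg}(\A)\eta_{\bg}(\A')=2\tr(\A\bSig\A'\bSig)+O(1),\qquad \E|\eta_{\bg}(\A)|^3=O(p^{-3/2}).
\]
This proves \eqref{m3}, and expanding $\tr(\widehat\A\widehat{\A'})$ gives \eqref{m2}. The three estimates extend to complex symmetric matrices by taking real and imaginary parts.

\medskip\noindent\textbf{Step 2: the resolvents.}
Fix $z\notin\mR$ and a real unit vector $\bu$, and let $\E_j$ denote expectation given $\bC_j$. Let $\bw\in\{\bs_j,\bg_j\}$. By the Sherman--Morrison formula, adding $y_n\bw\bw\trans$ to $\bC_j$ changes $\bu\trans\bG_j\bu$ by
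\[
d=-\frac{y_n(\bu\trans\bG_j\bw)^2}{1+y_n\bw\trans\bG_j\bw}.
\]
By \eqref{omega} and Lemma~\ref{lem:mart}, $\E_j|\bu\trans\bG_j\bw|^4=O(p^{-2})$. By \eqref{den}, $y_n/(1+y_n\bw\trans\bG_j\bw)=\beta_j+O(|\eta_{\bw}(\bG_j)|)$. With \eqref{m3} and Theorem~\ref{thm:2}, we obtain for both choices of $\bw$
\[
\E_j|d|^2=O(p^{-2}),\qquad \E_jd=-p^{-1}\beta_j\bu\trans\bG_j\tSig\bG_j\bu+o(p^{-1}).
\]
Expanding the square shows that $\E|\bu\trans\{(\B_j-z)^{-1}-\bG_*\}\bu|^2$ changes by $o(p^{-1})$ from $j-1$ to $j$. At $j=0$ it tends to zero, by Lemma~\ref{lem:classical}(ii) and boundedness. Therefore
\[
\sup_{j,\bu}\E|\bu\trans(\bG_j-\bG_*)\bu|^2\to0 .
\]
The form \eqref{D} depends on $\A$ only through $a_1$, $a_2$ and the diagonal entries of $\bSig^{1/2}\A\bSig^{1/2}$. Each of these is an average of terms $\bu\trans\A\bu$ with bounded non-random $\bu$. So $\bG_j$ may be replaced by $\bG_*$ in $D$ and in $\beta_j$, with an error tending to zero in $L^1$. By \eqref{mp}, $1+y_n\tr(\bG_*\bSig)/p\to-1/(z\um)$, and $-z\um\bG_*=\R$. We conclude that, for non-real $z_1,z_2$,
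\begin{equation}\label{gamma}
\Gamma_j(z_1,z_2):=\beta_j(z_1)\beta_j(z_2)D\big(\bG_j(z_1),\bG_j(z_2)\big)\to yK(z_1,z_2)\quad\text{in }L^1 .
\end{equation}
By \eqref{den}, $|\Gamma_j|\leq C(\Im z_1\,\Im z_2)^{-2}$ on bounded sets.

\medskip\noindent\textbf{Step 3: the test function.}
Let $f$ be a real linear combination of $f_1,\dots,f_k$. Choose a real smooth cutoff $\chi$ equal to $1$ near $\cI$, and an even one $\rho$ equal to $1$ near $0$. Take their supports so small that
\[
\tf(x+iv)=f(x+iv)\,\rho(v)\sum_{l=0}^7\chi^{(l)}(x)\frac{(iv)^l}{l!}
\]
is well defined, with compact support $\mathcal D$. Then $\tf=f$ near $\cI$ and $\bar\partial\tf=O(|v|^7)$. The function $\omega=\pi^{-1}\partial\bar\partial\tf$ satisfies $\omega=O(v^6)$ and $\omega(\bar z)=\overline{\omega(z)}$. Integrals against $\omega$, and integrals over $\mathcal D$, are with respect to area.

We use the Helffer--Sj\"ostrand (Cauchy--Pompeiu) formula $\tf(x)=\pi^{-1}\int\bar\partial\tf(z)(x-z)^{-1}d^2z$. Adding $y_n\bw\bw\trans$ to $\bC_j$ changes $\tr\bG_j$ by $-\partial_z\log(1+y_n\bw\trans\bG_j\bw)$, with the principal logarithm. Integration by parts in each half-plane gives
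\begin{equation}\label{inc}
\tr\tf(\bC_j+y_n\bw\bw\trans)=\tr\tf(\bC_j)+\int\omega\log(1+y_n\bw\trans\bG_j\bw).
\end{equation}
If $h$ is analytic off $\cI$, integration by parts and Stokes' theorem give
\begin{equation}\label{stokes}
\int\omega h=-\frac1\pi\int h'\,\bar\partial\tf\,d^2z=\frac1{2\pi i}\oint_{\mathcal C_1}f(z)h'(z)\,dz .
\end{equation}

Next, Proposition~\ref{prop:second} with $W=1_{\{|q-1|>\epsilon\}}$ gives
\[
P(|q-1|>\epsilon)\leq(\epsilon p)^{-2}\|WQ(\bSig)\|_2^2=o(p^{-1}),\qquad 0<\epsilon<1 .
\]
By a union bound, $(1+\epsilon)^{-1}\bS\preceq\B\preceq(1-\epsilon)^{-1}\bS$ with probability tending to one. By Lemma~\ref{lem:classical}(i), we may therefore replace $f$ by $\tf$ in both $\tr f(\B)$ and $\tr f(\B_0)$.

\medskip\noindent\textbf{Step 4: replacement.}
Let $\psi_j=\E\exp\{i\tr\tf(\B_j)\}$. For $\bw\in\{\bs_j,\bg_j\}$ and $0\leq t\leq1$, define the real function
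\[
\phi(t)=\tr\tf(\bC_j)+\int\omega\log\{1+y_n\tr(\bG_j\bP_t)\},\qquad \bP_t=(1-t)\bSig/p+t\bw\bw\trans .
\]
The value $\phi(0)$ does not depend on $\bw$. By \eqref{inc}, $\phi(1)$ equals $\tr\tf(\B_j)$ if $\bw=\bs_j$, and $\tr\tf(\B_{j-1})$ if $\bw=\bg_j$. By \eqref{den} and $\omega=O(v^6)$,
\[
|\phi^{(l)}(t)|=(l-1)!\,\Big|\int\omega\Big(\frac{y_n\eta_{\bw}(\bG_j)}{1+y_n\tr(\bG_j\bP_t)}\Big)^l\Big|
\leq C\int_{\mathcal D}|\eta_{\bw}(v\bG_j)|^l,\qquad l=1,2,3 .
\]
Put $\zeta=\beta_j\eta_{\bw}(\bG_j)$. Taylor's formula and H\"older's inequality yield
\[
e^{i\phi(1)}=e^{i\phi(0)}\Big\{1+i\int\omega\zeta-\frac i2\int\omega\zeta^2-\frac12\Big(\int\omega\zeta\Big)^2\Big\}
+O\Big(\int_{\mathcal D}|\eta_{\bw}(v\bG_j)|^3\Big).
\]
Take $\E_j$ for the two choices of $\bw$, subtract, and apply \eqref{m1}--\eqref{m3} to the matrices $v\bG_j$. The weights $\omega\beta_j/v$ and $\omega\beta_j^2/v^2$ are bounded, so
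\[
\psi_j-\psi_{j-1}=\frac1p\E\big[e^{i\phi(0)}\theta(\Gamma_j)\big]+o(p^{-1}),
\]
where
\[
\theta(\Gamma)=-\frac i2\int\omega(z)\Gamma(z,z)-\frac12\iint\omega(z_1)\omega(z_2)\Gamma(z_1,z_2).
\]
By \eqref{gamma} and dominated convergence, $\max_j\E|\theta(\Gamma_j)-y\theta(K)|\to0$. The bound on $\phi'$ and \eqref{m3} give $\E e^{i\phi(0)}=\psi_{j-1}+o(1)$. Hence $\psi_j=(1+\theta(K)/n)\psi_{j-1}+o(n^{-1})$, and iteration gives
\[
\psi_n=e^{\theta(K)}\psi_0+o(1).
\]
By \eqref{stokes},
\[
\theta(K)=i\Big\{-\frac1{4\pi i}\oint f(z)\frac d{dz}K(z,z)\,dz\Big\}
-\frac12\Big\{-\frac1{4\pi^2}\oint\!\!\oint f(z_1)f(z_2)\frac{\partial^2K}{\partial z_1\partial z_2}\,dz_2\,dz_1\Big\}.
\]
The two braces are the terms that $K$ adds to the mean and the variance in the statement. Multiply $\psi_n$ and $\psi_0$ by $\exp(-ip\int f\,dF^{y_n,\widetilde H_p})$ and apply Lemma~\ref{lem:classical}(iii). This shows that $\E e^{iG_n(f)}$ tends to the required Gaussian value for every real linear combination $f$. L\'evy's continuity theorem completes the proof. \qed

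\begin{thebibliography}{99}
\small
\bibitem[Bai and Silverstein(2004)]{BS} Bai, Z. D. and Silverstein, J. W. (2004). CLT for linear spectral statistics of large-dimensional sample covariance matrices. \emph{Ann. Probab.} \textbf{32} 553--605.

\bibitem[Bai and Yin(1993)]{BY} Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.} \textbf{21} 1275--1294.

\bibitem[Bai and Zhou(2008)]{BZ} Bai, Z. D. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} \textbf{18} 425--442.

\bibitem[Burkholder(1973)]{Bur} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.} \textbf{1} 19--42.

\bibitem[Chen and Wang(2025)]{CW} Chen, H. and Wang, C. (2025). Spectral analysis of spatial-sign covariance matrices for heavy-tailed data with dependence. arXiv:2502.10943.

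\bibitem[Dong et~al.(2026)]{DHY} Dong, Z., Heiny, J. and Yao, J. (2026). Quadratic form of heavy-tailed self-normalized random vector with applications in $\alpha$-heavy Mar\v{c}enko--Pastur law. arXiv:2603.07132.

\bibitem[Gin\'e et~al.(1997)]{GGM} Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} \textbf{25} 1514--1531.

\bibitem[Heiny and Yao(2022)]{HY} Heiny, J. and Yao, J. (2022). Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. \emph{Ann. Statist.} \textbf{50} 3249--3280.

\bibitem[Li et~al.(2022)]{LWYZ} Li, W., Wang, Q., Yao, J. and Zhou, W. (2022). On eigenvalues of a high-dimensional spatial-sign covariance matrix. \emph{Bernoulli} \textbf{28} 606--637.

\bibitem[Li and Zhou(2017)]{LZ} Li, W. and Zhou, W. (2017). On spectral properties of high-dimensional spatial-sign covariance matrices in elliptical distributions with applications. arXiv:1705.06427.

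\bibitem[Locantore et~al.(1999)]{Loc} Locantore, N., Marron, J. S., Simpson, D. G., Tripoli, N., Zhang, J. T. and Cohen, K. L. (1999). Robust principal component analysis for functional data. \emph{Test} \textbf{8} 1--73.

\bibitem[Lytova and Pastur(2009)]{LP} Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. \emph{Ann. Probab.} \textbf{37} 1778--1840.

\bibitem[Mar\v{c}enko and Pastur(1967)]{MP} Mar\v{c}enko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.} \textbf{1} 457--483.

\bibitem[Najim and Yao(2016)]{NY} Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. \emph{Ann. Appl. Probab.} \textbf{26} 1837--1887.

\bibitem[O'Brien(1980)]{OB} O'Brien, G. L. (1980). A limit theorem for sample maxima and heavy branches in Galton--Watson trees. \emph{J. Appl. Probab.} \textbf{17} 539--545.

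\bibitem[Pan and Zhou(2008)]{PZ} Pan, G. M. and Zhou, W. (2008). Central limit theorem for signal-to-interference ratio of reduced rank linear receiver. \emph{Ann. Appl. Probab.} \textbf{18} 1232--1270.

\bibitem[Rubio and Mestre(2011)]{RM} Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} \textbf{81} 592--602.

\bibitem[Silverstein(1995)]{Sil} Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. \emph{J. Multivariate Anal.} \textbf{55} 331--339.

\bibitem[von Bahr and Esseen(1965)]{vBE} von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Ann. Math. Statist.} \textbf{36} 299--303.

\bibitem[Yang et~al.(2021)]{YZC} Yang, X., Zheng, X. and Chen, J. (2021). Testing high-dimensional covariance matrices under the elliptical distribution and beyond. \emph{J. Econometrics} \textbf{221} 409--423.

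\bibitem[Yaskov(2014)]{Ya14} Yaskov, P. (2014). The universality principle for spectral distributions of sample covariance matrices. arXiv:1410.5190.

\bibitem[Yaskov(2021)]{Ya21} Yaskov, P. (2021). Limiting spectral distribution for large sample covariance matrices with graph-dependent elements. arXiv:2105.09625.

\bibitem[Yin et~al.(1988)]{YBK} Yin, Y. Q., Bai, Z. D. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. \emph{Probab. Theory Related Fields} \textbf{78} 509--521.
\end{thebibliography}

\end{document}
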